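# Finite-Time Analysis of Boltzmann Minimax Q-Learning with On-Policy Replay: Leading-Order Sample Complexity Linear in $A+B$

Claude

*Autonomous unpublished manuscript*

**Keywords:** Minimax Q-learning, finite-time analysis, Boltzmann operator, curse of multiagents, experience replay.

## Summary

Minimax Q-learning keeps an estimate for each of the $AB$ joint actions at a state, and its known sample bounds grow as $AB/\varepsilon^2$. This paper shows that the joint table does not force this cost. For simultaneous-move zero-sum games with a generative model, a Boltzmann variant with a specific on-policy replay rule needs a number of samples that grows as $(A+B)/\varepsilon^2$, plus one sample per table entry in each sweep.

## Contribution(s)

1. If a Q-table's replay lengths match its own Boltzmann equilibrium, then at a suitable temperature that equilibrium has duality gap $\widetilde O(\sqrt{(A+B)/T})$ from $O(T)+AB$ samples.

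   **Context:** The replay lengths may depend on the data in any way. The result requires smoothly tapered replay weights.

2. An annealed Boltzmann minimax Q-learning algorithm finds a stationary $\varepsilon$-Nash equilibrium of a game with $S$ states from $\widetilde O\big(\frac{S(A+B)}{(1-\gamma)^5\varepsilon^2}+\frac{SAB}{1-\gamma}\big)$ samples.

   **Context:** The factor $A+B$ is optimal. It was known for no-regret methods, and for data assumed to cover an equilibrium. The horizon exponent is not optimal, and the online constant step-size recursion is not covered.

3. The product $AB$ returns if the smoothing is removed, if the behavior policies are fixed, or if the players alternate.

   **Context:** The first statement separates smooth from exact minimax backups under the same replay rule. The other two are standard lower bounds for value estimation.

---

## Abstract

Must an algorithm that learns a joint-action Q-table and plays its equilibrium learn every joint action accurately? We show that it need not, in two-player zero-sum Markov games with simultaneous moves and a generative model. The algorithm alternates between computing the Boltzmann equilibrium of its table and replaying each joint action, with tapered weights, in proportion to its probability under that equilibrium mixed with uniform exploration. It uses no exploration bonus, importance weighting or no-regret learner. With $S$ states, action sets of sizes $A$ and $B$, and discount factor $\gamma$, it returns a stationary $\varepsilon$-Nash equilibrium with high probability after
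$$\widetilde O\left(\frac{S(A+B)}{(1-\gamma)^5\varepsilon^2}+\frac{SAB}{1-\gamma}\right)$$
samples. The leading term is optimal in $S$, $A$, $B$ and $\varepsilon$ up to logarithms, though not in $1-\gamma$. The main step shows that a Boltzmann equilibrium cannot overfit a table built from its own play. An exact equilibrium can: under the same replay rule, there are games in which it needs order $AB/\varepsilon^2$ samples.

## 1 Introduction

Q-learning (Watkins & Dayan, 1992) solves a Markov decision process by estimating action values and acting greedily on them. Minimax Q-learning (MQL) (Littman, 1994) carries this idea to two-player zero-sum Markov games (Shapley, 1953). It estimates a value for each joint action and plays an equilibrium of the resulting table. Its asymptotic convergence is classical (Littman & Szepesvári, 1996). More recently, Lee (2023) and Jeong & Lee (2025) gave finite-time bounds for alternating games, and the latter also treated a smooth variant based on the Boltzmann operator.

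These bounds grow at least linearly with the number $AB$ of joint actions. So do the bounds for optimistic and model-based algorithms that solve a joint table (Bai et al., 2020; Zhang et al., 2020; Liu et al., 2021). This dependence is known as the *curse of multiagents*. The established remedy replaces the joint table by a no-regret learner for each player (Bai et al., 2020; Li et al., 2022; Jin et al., 2024).

The analysis of Jeong & Lee (2025) suggests that the table may not be at fault. They enclose MQL between an upper and a lower iteration, each of which reads the table only along one player's optimal strategy. Thus about $A+B$ quantities per state control the value, and samples could be concentrated on them. However, the optimal strategies are unknown. If the learned strategies are used instead, both the samples and the strategies depend on the noise in the table, and a learned strategy can exploit that noise.

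This paper shows that Boltzmann smoothing resolves this difficulty in simultaneous-move games with a generative model. The main contributions are as follows.

- Theorem 1 bounds the error of a Boltzmann equilibrium in terms of its distance from the policies that determine the replay. With tapered weights, a nominal sample size $T$ and a suitable temperature, the on-policy error is $\widetilde O(\sqrt{(A+B)/T})$.
- Theorems 2 and 3 give an algorithm that stays on-policy. Its sample complexity is linear in $A+B$, apart from one sample per entry in each sweep. To our knowledge, this is the first such bound for a method that outputs the Boltzmann equilibria of empirical joint tables without assuming that its data cover an equilibrium.
- Theorem 4 shows that exact equilibria can have error of order $\sqrt{AB/T}$ under the same replay rule. In Jeong & Lee (2025), smoothing only adds error terms to the bound. Here it changes the order of the sample complexity.

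## 2 Preliminaries and problem formulation

**Two-player zero-sum Markov game.** There are $S$ states. At state $s$, a user chooses $a\in\mathcal A$ and an adversary simultaneously chooses $b\in\mathcal B$, where $|\mathcal A|=A$ and $|\mathcal B|=B$. The next state is $s'\sim P(\cdot|s,a,b)$, and the adversary pays $r(s,a,b,s')$ to the user. The discount factor is $\gamma\in[0,1)$, and $H:=1/(1-\gamma)$.

The value $V^*$ is the fixed point of the monotone $\gamma$-contraction
$$(\Gamma V)(s):=\max_x\min_y x^\top M_s(V)y,\qquad M_s(V)_{ab}:=\mathbb E\,[r(s,a,b,s')+\gamma V(s')],$$
where $x$ and $y$ range over mixed strategies. For stationary policies $\pi$ of the user and $\mu$ of the adversary, $V^{\pi,\dagger}$ and $V^{\dagger,\mu}$ denote their values against best responses. The pair is an *$\varepsilon$-Nash equilibrium* if $V^{\dagger,\mu}-V^{\pi,\dagger}\le\varepsilon$ at every state.

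We write $I$ for the disjoint union of $\mathcal A$ and $\mathcal B$, and set $n:=A+B$. A strategy pair $z=(x,y)$ is a vector in $\mathbb R^I$. Products, quotients and functions of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean norm. The letters $c$ and $C$ denote positive universal constants.

**Boltzmann equilibrium.** The Boltzmann, or logit, equilibrium of a matrix $Q$ at temperature $\tau>0$ (McKelvey & Palfrey, 1995) is the unique pair satisfying
$$x_a\propto\exp\big((Qy)_a/\tau\big),\qquad y_b\propto\exp\big(-(Q^\top x)_b/\tau\big).$$
It is the saddle point of $x^\top Qy+\tau\,\mathrm{Ent}(x)-\tau\,\mathrm{Ent}(y)$, where $\mathrm{Ent}$ is the entropy. The backup $x^\top Qy$ is both the Boltzmann maximum of $Qy$ and the Boltzmann minimum of $Q^\top x$.

**Minimax Q-learning with on-policy replay.** As in minimax deep Q-learning (Fan et al., 2019), the continuation value $V$ is frozen during a sweep. Fix a state and a $V$ with $\|V\|_\infty\le H$. Successive samples of $(a,b)$ give independent targets
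$$Y_{ab}(0),\,Y_{ab}(1),\ldots\in[-1,1],$$
each of the form $(r+\gamma V(s'))/H$. They take finitely many values and have mean $M_{ab}:=M_s(V)_{ab}/H$. Solving the matrix game $M$ from such samples will be called the *stage problem*.

Given a real replay length $N>0$, the entry $(a,b)$ is computed by the Q-learning updates
$$Q_{ab}\leftarrow Q_{ab}+\alpha_j\{Y_{ab}(j)-Q_{ab}\},\qquad \alpha_j=\frac{(N-j)^2}{\sum_{i=0}^{j}(N-i)^2},\qquad 0\le j<N.$$
The result uses the first $\lceil N\rceil$ samples and equals
$$Q_{ab}(N)=\sum_{j\ge0}\lambda_j(N)Y_{ab}(j),\qquad \lambda_j(N):=\frac{(N-j)_+^2}{\sum_{i\ge0}(N-i)_+^2}.\tag{1}$$
The taper makes each entry a smooth function of its replay length.

**Assumption 1.** *The following conditions hold throughout.*

*(i) The rewards satisfy $|r|\le1$.*

*(ii) A generative model returns an independent transition for any requested $(s,a,b)$.*

*(iii) Boltzmann equilibria of given matrices are computed exactly. Only samples are counted.*

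**Definition 1.** *Fix $T\ge2$. For strategy pairs $\zeta$ and $z=(x,y)$, define the following quantities.*

*(i) Levels: $w_i(\zeta):=\sqrt{\zeta_i+1/n}$ for $i\in I$.*

*(ii) Replay lengths: $N_{ab}(\zeta):=T(\zeta_a+1/n)(\zeta_b+1/n)$.*

*(iii) Table: $Q[\zeta]_{ab}:=Q_{ab}(N_{ab}(\zeta))$.*

*(iv) Mismatch: $\chi(z,\zeta):=\|(z-\zeta)/w(\zeta)\|$.*

*(v) Duality gap: $\mathrm{Gap}(z):=\max_a(My)_a-\min_b(M^\top x)_b$.*

The replay lengths sum to at most $3T$. They are proportional to the joint action frequencies when both players follow $\zeta$ mixed with uniform exploration.

## 3 Analysis of on-policy Q-tables

### 3.1 Overview of the proposed analysis

When $A=B$, a typical entry of $Q[\zeta]$ has error of order $n/\sqrt T$. An entrywise analysis therefore cannot reach the desired rate $\sqrt{n/T}$. We first reduce the problem to $n$ averaged errors, one for each unilateral deviation. We then show that these errors are small even though the averaging strategies depend on the data.

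### 3.2 Upper and lower bounds from unilateral errors

Let $z=(x,y)$ be the Boltzmann equilibrium of a table $Q$. Its *unilateral errors* $E\in\mathbb R^I$ are
$$E_a:=\big((Q-M)y\big)_a,\qquad E_b:=-\big((Q-M)^\top x\big)_b .$$

**Proposition 1.** *With $v:=x^\top Qy$,*
$$\max_a(My)_a\le v+\tau\ln A+\|E\|_\infty,\qquad \min_b(M^\top x)_b\ge v-\tau\ln B-\|E\|_\infty .$$

*Proof.* Since $x$ maximizes $x^\top Qy+\tau\,\mathrm{Ent}(x)$, we have $(Qy)_a\le v+\tau\ln A$ for every $a$. Subtracting $E_a$ gives the first bound. The second is symmetric. □

For a matrix $M'$ and a vector $e\in\mathbb R^I$, let $\mathcal L(M',e)$ be the unique strategy pair satisfying
$$\tau\ln x=M'y+e_{\mathcal A}+\text{const},\qquad \tau\ln y=-M'^\top x+e_{\mathcal B}+\text{const}.\tag{2}$$
This is the Boltzmann equilibrium of the matrix $(M'_{ab}+e_a-e_b)$. In particular, $z=\mathcal L(Q,0)=\mathcal L(M,E)$. The following strong monotonicity property is standard.

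**Proposition 2.** *If $z=\mathcal L(M',e)$ and $z'=\mathcal L(M',e')$, then*
$$4\tau\|\sqrt z-\sqrt{z'}\|^2\le\tau\langle z-z',\ln z-\ln z'\rangle=\langle z-z',e-e'\rangle .$$

*Proof.* Subtract the two copies of (2) and take the inner product with $z-z'$. The constants vanish and the bilinear terms cancel. Finally, $(p-q)(\ln p-\ln q)\ge4(\sqrt p-\sqrt q)^2$ for $p,q>0$. □

### 3.3 Error bound for on-policy Q-tables

**Theorem 1.** *There is a universal constant $C_1$ with the following property. Consider any stage problem, let $\delta\in(0,1)$, and fix*
$$\sigma:=C_1\sqrt{\frac{n\ln(nT/\delta)}{T}},\qquad \tau\ge100\,\sigma .$$
*With probability at least $1-\delta$, simultaneously for all strategy pairs $\zeta$, the Boltzmann equilibrium $z$ of $Q[\zeta]$ at temperature $\tau$ satisfies*
$$\|E\|_\infty\le22\,\sigma\max\{1,\sqrt n\,\chi(z,\zeta)\},$$
*and consequently*
$$\mathrm{Gap}(z)\le\tau\ln(AB)+44\,\sigma\max\{1,\sqrt n\,\chi(z,\zeta)\}.\tag{3}$$

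*Proof sketch.* Let $U$ be the set of actions whose unilateral errors are large or unusually sensitive to the replay length. Delete all samples in the rows and columns indexed by $U$, and retain one rounded number for each deleted action. By Proposition 2, this information nearly determines $\zeta$. Hence $\zeta$ is close to one of $e^{O(|U|\ln(nT))}$ candidates that are independent of the deleted samples. None of these candidates is likely to have large errors on $U$. The complete proof is in Appendices A and B. □

Take $\tau=100\sigma$ and $A=B$. If the mismatch is of order one, (3) gives the familiar rate $\widetilde O(\sqrt{AB/T})$. If the mismatch is at most $n^{-1/2}$, the rate becomes $\widetilde O(\sqrt{(A+B)/T})$. The mismatch is observable, and the bound is uniform in $\zeta$, so it applies however $\zeta$ was chosen from the data.

## 4 Finite-time analysis of Boltzmann MQL

### 4.1 Overview of the proposed analysis

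A pair with zero mismatch exists by Brouwer's theorem. However, searching for it could require many samples, since different pairs replay different entries. We therefore lower the temperature gradually. Consecutive equilibria then stay close, which keeps the mismatch small. Their entire path also has polylogarithmic length, which bounds the number of samples ever requested.

### 4.2 Annealed iteration for the stage problem

**Algorithm 1** (Boltzmann MQL with on-policy replay at one state). The inputs are $\varepsilon,\delta\in(0,1)$. For a sufficiently large universal constant $C_2$, set
$$\tau:=\frac{\varepsilon}{\ln(en)},\qquad T:=\frac{C_2\,n}{\tau^2}\ln\frac{n}{\tau\delta},\qquad \beta:=\frac1{6\sqrt n\,\ln(en)}.$$
Let $\tau_1:=6\sqrt n$ and $\tau_{k+1}:=\max\{\tau,\tau_k/(1+\beta)\}$. Let $K$ be the first index with $\tau_K=\tau$.

1. Let $z_0$ be the pair of uniform strategies.
2. For $k=1,\dots,K$:
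   - Draw samples until at least $\lceil N_{ab}(z_{k-1})\rceil$ are stored for each $(a,b)$.
   - Compute $Q[z_{k-1}]$ by (1). Stored samples beyond the current replay length are not used in this step.
   - Let $z_k$ be the Boltzmann equilibrium of $Q[z_{k-1}]$ at temperature $\tau_k$.
3. Return $(x,y):=z_K$ and $v:=x^\top Q[z_{K-1}]y$.

**Theorem 2.** *With probability at least $1-\delta$, the output of Algorithm 1 satisfies*
$$v-\varepsilon\le\min_b(M^\top x)_b\le\max_a(My)_a\le v+\varepsilon,\tag{4}$$
*and the total number of samples drawn is at most*
$$AB+\frac{C(A+B)}{\varepsilon^2}\ln^5\frac{en}{\varepsilon\delta}.$$
*The samples are requested in $K=\widetilde O(\sqrt{A+B})$ batches.*

*Proof sketch.* Theorem 1 and Proposition 2 show inductively that $\|\sqrt{z_k}-\sqrt{z_{k-1}}\|\le1/(3\sqrt n)$. Each step then requests $O(T/\sqrt n)$ additional samples, apart from rounding. The complete proof is in Appendix C. □

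### 4.3 Upper and lower iterations

To obtain stationary policies, we use the monotone iteration technique of Sidford et al. (2020).

**Algorithm 2** (Boltzmann MQL for the Markov game). Set $\eta:=\varepsilon/(8H^2)$ and $J:=\lceil H\ln(8H/\varepsilon)\rceil$. Start from $V_0^L=-H$, $V_0^U=H$ and arbitrary policies $\pi,\mu$. For $j=0,\dots,J-1$ and each state $s$, perform the following two updates. Each call to Algorithm 1 uses fresh samples, accuracy $\eta$ and failure probability $\delta/(2SJ)$.

- *Lower iteration.* Run Algorithm 1 with continuation value $V_j^L$ to obtain $(x,y,v)$. If $H(v-\eta)>V_j^L(s)$, set $V_{j+1}^L(s):=H(v-\eta)$ and $\pi(s):=x$. Otherwise keep the value and the strategy.
- *Upper iteration.* Run Algorithm 1 with continuation value $V_j^U$ to obtain $(x,y,v)$. If $H(v+\eta)<V_j^U(s)$, set $V_{j+1}^U(s):=H(v+\eta)$ and $\mu(s):=y$. Otherwise keep the value and the strategy.

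### 4.4 Finite-time error bound for Boltzmann MQL

**Theorem 3.** *Let Assumption 1 hold and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm 2 returns stationary policies satisfying*
$$V_J^L\le V^{\pi,\dagger}\le V^*\le V^{\dagger,\mu}\le V_J^U\le V_J^L+\varepsilon,$$
*and the number of samples it draws is*
$$\widetilde O\left(\frac{S(A+B)}{(1-\gamma)^5\varepsilon^2}+\frac{SAB}{1-\gamma}\right).\tag{5}$$
*If the states are processed in parallel, there are $\widetilde O(\sqrt{A+B}/(1-\gamma))$ batches. The hidden factors are polylogarithmic in $S,n,H,1/\varepsilon$ and $1/\delta$.*

The proof is in Appendix D.

The second term in (5) comes from rounding the replay lengths up, and it depends on $\varepsilon$ only logarithmically. The first term matches the lower bound $\widetilde\Omega(S(A+B)H^3/\varepsilon^2)$ of Zhang et al. (2020) in every parameter except $H$. For $\min\{A,B\}\gg H^2$ and small $\varepsilon$, it improves their bound $\widetilde O(SABH^3/\varepsilon^2)$ for solving an empirical joint model. The number of batches also depends on $\varepsilon$ only logarithmically.

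## 5 Lower bounds

On-policy replay alone is not enough. The next theorem keeps the tables of Definition 1 and replaces Boltzmann equilibria by the exact equilibria used in the original MQL.

**Theorem 4.** *Let $m\ge C$, $A=2m$, $B=m+1$ and $T\ge Cn^2$. There is a stage problem for which the following holds with probability at least $1-e^{-cm}$. For every $\zeta$ and every exact equilibrium $z$ of $Q[\zeta]$ with $\chi(z,\zeta)\le n^{-1/2}$,*
$$\mathrm{Gap}(z)\ge c\sqrt{AB/T}.$$

*Proof sketch.* The user slightly prefers a family of risky actions, which one noisy column punishes. An exact equilibrium can select those risky actions whose estimates in that column happen to be favorable. The adversary rarely plays the column, so it is never estimated accurately. The complete proof is in Appendix E. □

Such pairs always exist, even with $z=\zeta$, by Kakutani's theorem. Thus Theorems 1 and 4 separate the two backups by a factor of order $n$ in sample size, up to logarithms. Adaptive sampling and simultaneous moves are also necessary.

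**Proposition 3.** *Let $\varepsilon\le1/8$. Each of the following tasks requires a budget of at least $cAB/\varepsilon^2$ samples if it is to succeed with probability $3/4$ on every stage problem.*

*(i) Estimating $\max_x\min_yx^\top My$ within $\varepsilon$, when the joint actions are sampled independently of the observations.*

*(ii) Estimating the alternating value $\max_a\min_bM_{ab}$ within $\varepsilon$, with arbitrary adaptive sampling.*

Both parts follow from standard change-of-measure arguments, which are given in Appendix F. The setting of Jeong & Lee (2025) has fixed behavior policies and alternating moves, so the product $AB$ is unavoidable there.

## 6 Related work

MQL is due to Littman (1994), and its asymptotic convergence was established by Littman & Szepesvári (1996). Fan et al. (2019) analyzed a deep version with frozen targets. Lee (2023) and Jeong & Lee (2025) obtained finite-time bounds through comparison systems, which motivated our focus on unilateral errors. Other algorithms that solve a joint table include the plug-in method of Zhang et al. (2020), optimistic Nash Q-learning (Bai et al., 2020) and Nash value iteration (Liu et al., 2021). Their leading terms are proportional to $AB$.

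For matrix games, dependence on $A+B$ goes back to Grigoriadis & Khachiyan (1995). For Markov games, it was obtained by V-learning (Bai et al., 2020; Jin et al., 2024). Li et al. (2022) proved the optimal bound $\widetilde O(H^4S(A+B)/\varepsilon^2)$ for nonstationary games of finite horizon $H$ with a generative model. Their horizon exponent is smaller than ours, and they have no additive $AB$ term. These methods use no-regret updates and revise their sampling policies a number of times polynomial in $1/\varepsilon$. Decentralized dynamics are studied by Sayin et al. (2021) and Zhang (2026), and the latter also reviews recent last-iterate results with observed opponent actions.

In offline learning, Cui & Du (2022) identified unilateral coverage of an equilibrium as the relevant condition. Under such a condition, Yan et al. (2024) obtained a pessimistic model-based bound proportional to $A+B$ times a coverage coefficient. Our algorithm must find a covering distribution itself, using the same samples from which it computes the equilibrium.

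Several of our tools come from earlier work. Tracing logit equilibria through temperatures is due to McKelvey & Palfrey (1995) and Turocy (2005), and Cen et al. (2021) give efficient solvers for entropy-regularized games. Reusing the same random samples as a policy changes follows Ng & Jordan (2000). The deletion argument builds on leave-one-out analysis (Ma et al., 2020; Agarwal et al., 2020), and its counting step resembles sample compression (Littlestone & Warmuth, 1986). The additional step here is to delete a data-dependent set of actions and use strong monotonicity to recover the sampling policy from what remains.

## 7 Conclusion

In simultaneous-move zero-sum games with a generative model, a joint-action Q-table is compatible with a leading sample cost linear in $A+B$. On-policy replay directs samples toward the relevant deviations, and Boltzmann smoothing prevents the equilibrium from exploiting the remaining noise. Under the same replay rule, exact minimax backups lose this property. It remains open whether the horizon exponent can be reduced to three, and whether the same dependence on the actions holds for online MQL without tapered replay.

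---

# Supplementary Materials

## A Additional notation and concentration lemmas

Let $L:=\ln(nT/\delta)>1$ and $\mathcal T:=[n^{-1/2},\sqrt2]$. Every level $w_i(\zeta)$ lies in $\mathcal T$. All replay lengths below are at most $4T$, so we may draw $\lceil4T\rceil$ targets per entry in advance and reveal them on request. The resulting probability space is finite. For $U\subseteq I$, let $\|\cdot\|_U$ be the Euclidean norm restricted to $U$.

Put $\xi_{ab}(N):=Q_{ab}(N)-M_{ab}$. For $t\in\mathcal T$, define
$$F_a(t;\zeta):=\sum_b\zeta_b\,\xi_{ab}\big(Tt^2w_b(\zeta)^2\big),\qquad F_b(t;\zeta):=-\sum_a\zeta_a\,\xi_{ab}\big(Tw_a(\zeta)^2t^2\big).$$
Thus $F_i(t;\zeta)$ is the error of action $i$ against $\zeta$ when its own level is set to $t$. For $W\subseteq I$, let $F_i^W$ be the same sum restricted to opposing actions in $W$. For a vector $t\in\mathcal T^I$, write $F(t;\zeta):=(F_i(t_i;\zeta))_{i\in I}$. Finally, let
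$$\Psi_i(\zeta):=\max_{t\in\mathcal T}\,\max\big\{t|F_i(t;\zeta)|,\ t^2|\partial_tF_i(t;\zeta)|\big\}.$$
Integration gives
$$t\,|F_i(t;\zeta)-F_i(u;\zeta)|\le\Psi_i(\zeta)\,\frac{|t-u|}{u}\qquad(t,u\in\mathcal T).\tag{6}$$

**Lemma 1.** *Let $h(N)$ be either $\lambda(N)$ or $2N\lambda'(N)$. There is a universal constant $C_0$ such that $\sqrt N\,h(N)$ has norm at most $C_0$ and is $C_0$-Lipschitz as a function of $\ln N$.*

*Proof.* The map $\lambda$ has a locally Lipschitz derivative on $(0,\infty)$. For $N\le1$ it equals $(1,0,0,\dots)$, and the claim is immediate.

For $N\ge1$, at most $2N$ of the functions $p_j(N)=(N-j)_+^2$ are nonzero. They satisfy $|p_j^{(q)}|\le2N^{2-q}$ almost everywhere for $q=0,1,2$. Their sum $Z$ satisfies $Z\ge N^3/3$ and $|Z^{(q)}|\le4N^{3-q}$. The quotient rule gives $|\lambda_j^{(q)}|\le CN^{-1-q}$, and hence $\|\lambda^{(q)}\|\le CN^{-1/2-q}$. Both claims follow. □

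**Lemma 2.** *If $C_1\ge1$ is sufficiently large, the following statements hold.*

*(a) With probability at least $1-\delta/2$, for all $t\in\mathcal T^I$, $W\subseteq I$ and strategy pairs $\zeta,\zeta'$, with $D:=\|w(\zeta)-w(\zeta')\|$,*
$$\big\|\big[t_at_b\,\xi_{ab}(Tt_a^2t_b^2)\big]_{a,b}\big\|_{\rm op}\le\sigma,\tag{7}$$
$$\big\|t\,\big(F^W(t;\zeta)-F^W(t;\zeta')\big)\big\|\le\sigma(D+n^{-1/2}),\tag{8}$$
$$\|\Psi(\zeta)-\Psi(\zeta')\|\le\sigma(D+n^{-1/2}).\tag{9}$$

*(b) For each fixed $\zeta$ and nonempty $U\subseteq I$,*
$$\mathbb P\big(\|\Psi(\zeta)\|_U>\sigma\sqrt{|U|/n}\big)\le e^{-10|U|L}.$$

*Proof.* Let $X$ be the vector of centered targets $Y_{ab}(j)-M_{ab}$. Consider coefficient vectors $g(\vartheta)$ indexed by a subset of $[-2,2]^q$, where $1\le q\le4n$. Suppose that $g$ is $(nT)^C$-Lipschitz as a map into $\ell_1$. Apply Hoeffding's inequality on a net of polynomially small mesh, which has $e^{O(qL)}$ points, and use the Lipschitz bound between net points. With probability at least $1-e^{-20qL}$,
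$$|\langle g(\vartheta),X\rangle|\le C\sqrt{qL}\,\Big(\|g(\vartheta)\|+\frac1{nT}\Big)\quad\text{for all }\vartheta.\tag{10}$$
Each family below has such a Lipschitz constant, by Lemma 1 and because all levels are at least $n^{-1/2}$.

For (7), test the matrix against unit vectors $\phi\in\mathbb R^A$ and $\psi\in\mathbb R^B$. The coefficients of the samples of $(a,b)$ form the block $\phi_a\psi_bT^{-1/2}\sqrt N\lambda(N)$, where $N=Tt_a^2t_b^2$. Hence $\|g\|\le C_0/\sqrt T$, and (10) applies with $q=2n$.

For (8), test the coordinates in $\mathcal A$ against a unit vector $\phi$. Write $w=w(\zeta)$, $w'=w(\zeta')$ and $f(u):=u-1/(nu)$, so that $f(w_b)=\zeta_b/w_b$. For $b\in W$, the block of $(a,b)$ is
$$\phi_aT^{-1/2}\big[f(w_b)\sqrt N\,h(N)-f(w_b')\sqrt{N'}\,h(N')\big],$$
where $h=\lambda$, $N=Tt_a^2w_b^2$ and $N'=Tt_a^2w_b'^2$. On $\mathcal T$, the function $f$ is $2$-Lipschitz and satisfies $0\le f(u)\le u$. Assuming by symmetry that $w_b\le w_b'$, the bracket has norm at most
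$$2C_0(w_b'-w_b)+2C_0w_b\ln(w_b'/w_b)\le4C_0|w_b-w_b'|.$$
Thus $\|g\|\le4C_0D/\sqrt T$, and (10) applies with $q=4n$. The coordinates in $\mathcal B$ are treated in the same way.

Taking $h=2N\lambda'$ gives the same estimate for $t^2\partial_tF$. Since the coordinates of $t$ can be chosen separately to maximize each difference, (9) follows. We have used at most $1+4\cdot2^n$ events of the form (10), and their total failure probability is at most $\delta/2$.

For (b), test $tF$ or $t^2\partial_tF$ against a unit vector supported on $U\cap\mathcal A$ or on $U\cap\mathcal B$. The sum of $f(w_i)^2\le\zeta_i$ over either player's actions is at most one, so $\|g\|\le C_0/\sqrt T$. Because $\zeta$ is fixed, $q=2|U|$ parameters suffice. Four applications of (10) give $\|\Psi(\zeta)\|_U\le C\sqrt{|U|L/T}$ with the required probability. □

## B Proof of Theorem 1

**Step 1: Candidates that are independent of the deleted samples.** A *label* $\ell=(U,\varphi,\kappa)$ consists of

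- a nonempty set $U\subseteq I$;
- numbers $\varphi_i\in[-2,2]$ for $i\in U$, each an integer multiple of $\sigma/\sqrt n$;
- a scale $\kappa\in\{2^jn^{-1/2}:j\ge0\}$ with $\kappa\le8\sqrt n$.

Each $\varphi_i$ has at most $1+4\sqrt T\le(nT)^2$ possible values, and $\kappa$ has at most $n^3$. Hence there are at most $e^{6jL}$ labels with $|U|=j$.

For a label $\ell$, define
$$G_i(t;\zeta):=\begin{cases}F_i^{I\setminus U}(t;\zeta),&i\notin U,\\ \varphi_i,&i\in U.\end{cases}$$
Let $\mathcal K_\ell$ be the set of strategy pairs $\zeta$ for which some $e\in\mathbb R^I$ satisfies both
$$\chi(\mathcal L(M,e),\zeta)\le\kappa\tag{11}$$
and, for every $t\in\mathcal T^I$ with $t\ge w(\zeta)$,
$$\Big\|\Big(t\,|e-G(t;\zeta)|-22\sigma\,(t-w(\zeta))\Big)_+\Big\|\le3\sigma\kappa.\tag{12}$$

The set $\mathcal K_\ell$ depends only on samples of entries $(a,b)$ with $a,b\notin U$. Choose $\zeta_\ell\in\mathcal K_\ell$ as a function of those samples, taking the uniform pair if $\mathcal K_\ell$ is empty. For a fixed $\zeta$, the variables $\Psi_i(\zeta)$ with $i\in U$ depend only on the remaining samples. Therefore Lemma 2(b) applies conditionally to $\zeta_\ell$.

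Since $\sum_{j\ge1}e^{6jL-10jL}\le\delta/2$, with probability at least $1-\delta$ we have (7)–(9) together with
$$\|\Psi(\zeta_\ell)\|_U\le\sigma\sqrt{|U|/n}\quad\text{for every label }\ell.\tag{13}$$
The rest of the proof is deterministic on this event.

**Step 2: Each set $\mathcal K_\ell$ is small.** Let $\zeta,\zeta'\in\mathcal K_\ell$ have witnesses $e,e'$ and levels $w,w'$. Put
$$z:=\mathcal L(M,e),\qquad z':=\mathcal L(M,e'),\qquad t:=\max\{w,w'\},\qquad D:=\|w-w'\|.$$
We claim that $D\le4\kappa$.

Coordinatewise, $(t-w)+(t-w')=|w-w'|$. Applying (12) twice, and then (8) with $W=I\setminus U$, gives
$$\|t(e-e')\|\le22\sigma D+6\sigma\kappa+\sigma(D+n^{-1/2})\le23\sigma D+7\sigma\kappa .$$
Since $|\zeta-\zeta'|\le2t|w-w'|$, condition (11) gives
$$\|(z-z')/t\|\le2D+2\kappa .$$
We also have the general inequality
$$\|w(z)-w(\zeta)\|\le\chi(z,\zeta),\tag{14}$$
and therefore
$$\|\sqrt z-\sqrt{z'}\|\ge\|w(z)-w(z')\|\ge D-2\kappa .$$
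If $D>4\kappa$, Proposition 2 and the Cauchy–Schwarz inequality yield
$$\tau D^2\le4\tau(D-2\kappa)^2\le(2D+2\kappa)(23\sigma D+7\sigma\kappa)\le62\,\sigma D^2 .$$
This contradicts $\tau\ge100\sigma$ and proves the claim.

**Step 3: A pair with exceptional actions belongs to one of these sets.** Fix any $\zeta$. Let $z$ be the Boltzmann equilibrium of $Q[\zeta]$, with unilateral errors $E$. Write $w=w(\zeta)$ and $\chi=\chi(z,\zeta)$, and set
$$\rho:=E-F(w;\zeta).$$
For a row $a$,
$$w_a\rho_a=\sum_b w_aw_b\,\xi_{ab}(N_{ab}(\zeta))\,\frac{z_b-\zeta_b}{w_b},$$
and the analogous identity holds for columns. Hence (7) implies
$$\|w\rho\|\le\sigma\chi.\tag{15}$$
Define
$$\Phi:=\Psi(\zeta)+w|\rho|,\qquad U:=\{i:\Phi_i>22\sigma w_i\},\qquad \nu:=\|w\|_U .$$

Suppose that $U$ is nonempty. Then $\sqrt{|U|/n}\le\nu\le\sqrt3$, and $\chi\le2\sqrt n$ always holds. We can therefore choose an allowed scale with
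$$\chi+\nu\le\kappa\le2(\chi+\nu).$$
For $i\in U$, obtain $\varphi_i$ by rounding $E_i\in[-2,2]$ toward zero to a multiple of $\sigma/\sqrt n$. This defines a label $\ell$. We show that $\zeta\in\mathcal K_\ell$ with witness $e=E$.

Condition (11) holds because $\mathcal L(M,E)=z$. To check (12), let $t\ge w$. For $i\notin U$, inequality (6) gives
$$\begin{aligned}
t_i|E_i-G_i(t_i;\zeta)|&\le t_i|\rho_i|+t_i|F_i(w_i;\zeta)-F_i(t_i;\zeta)|+t_i|F_i^U(t_i;\zeta)|\\
&\le w_i|\rho_i|+(t_i-w_i)\frac{\Phi_i}{w_i}+t_i|F_i^U(t_i;\zeta)|\\
&\le22\sigma(t_i-w_i)+w_i|\rho_i|+t_i|F_i^U(t_i;\zeta)|.
\end{aligned}$$
Applying (7) with the level vectors $(t_{\mathcal A},w_{\mathcal B})$ and $(w_{\mathcal A},t_{\mathcal B})$ yields
$$\|tF^U(t;\zeta)\|\le\sigma\|\zeta/w\|_U\le\sigma\nu .$$
For $i\in U$, we have $t_i|E_i-\varphi_i|\le\sqrt2\,\sigma/\sqrt n\le\sqrt2\,\sigma w_i$. Together with (15), these estimates bound the left side of (12) by
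$$\sigma\chi+(1+\sqrt2)\sigma\nu\le3\sigma\kappa .$$
Thus $\zeta\in\mathcal K_\ell$.

**Step 4: The exceptional errors are controlled by the mismatch.** Step 2 gives $\|w-w(\zeta_\ell)\|\le4\kappa$. By (9), (13) and (15),
$$\|\Phi\|_U\le\sigma\nu+5\sigma\kappa+\sigma\chi\le11\sigma(\chi+\nu).$$
The definition of $U$ gives $11\sigma\nu\le\frac12\|\Phi\|_U$, so $\|\Phi\|_U\le22\sigma\chi$.

Since $w_i\ge n^{-1/2}$, we conclude, whether or not $U$ is empty, that
$$\Phi_i\le22\sigma\max\{1,\sqrt n\,\chi\}\,w_i\qquad\text{for all }i\in I.\tag{16}$$
Finally, $|E_i|\le|F_i(w_i;\zeta)|+|\rho_i|\le\Phi_i/w_i$. This proves the bound on $E$, and Proposition 1 gives (3). □

## C Proof of Theorem 2

We first bound the effect of lowering the temperature.

**Lemma 3.** *Let $z$ and $z'$ be the Boltzmann equilibria of the same matrix at temperatures $\tau\ge\tau'$. Then*
$$\|\sqrt z-\sqrt{z'}\|\le(\tau/\tau'-1)\ln(en).$$

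*Proof.* As in Proposition 2, $\langle z-z',\tau\ln z-\tau'\ln z'\rangle=0$. With $d:=\|\sqrt z-\sqrt{z'}\|$, this gives
$$4\tau'd^2\le(\tau-\tau')\langle z-z',\ln(1/z)\rangle\le2(\tau-\tau')\,d\,\|\sqrt z\,\ln(1/z)\|.$$
For the last inequality, discard the coordinates with $z_i\le z_i'$ and use $z_i-z_i'\le2\sqrt{z_i}(\sqrt{z_i}-\sqrt{z_i'})$ on the others.

The function $\ln^2$ is concave on $[e,\infty)$, so Jensen's inequality gives $\sum_ax_a\ln^2(e/x_a)\le\ln^2(eA)$, and likewise for $y$. Hence $\|\sqrt z\ln(1/z)\|\le\sqrt2\ln(en)$, which proves the lemma. □

*Proof of Theorem 2.* The schedule satisfies $K\le C\sqrt n\ln(en)\ln(en/\tau)$. Define $\sigma$ with failure probability $\delta/K$. For sufficiently large $C_2$, the choice of $T$ ensures $100\sigma\le\tau$. Hence, with probability at least $1-\delta$, the conclusions of Appendix B hold at all $K$ temperatures. We work on this event and prove by induction that
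$$d_k:=\|\sqrt{z_k}-\sqrt{z_{k-1}}\|\le\frac1{3\sqrt n}.\tag{17}$$
The identity $p-q=(\sqrt p-\sqrt q)\big(2\sqrt q+\sqrt p-\sqrt q\big)$ shows that (17) implies
$$\chi(z_k,z_{k-1})\le d_k(2+\sqrt n\,d_k)\le n^{-1/2}.\tag{18}$$

*Base case.* All table entries lie in $[-1,1]$, so each coordinate of $z_1/z_0$ lies in $[e^{-2/\tau_1},e^{2/\tau_1}]$. Thus $d_1\le\sqrt2(e^{1/\tau_1}-1)\le2/\tau_1$, which is (17).

*Induction step.* Assume (17) at some $k<K$. Put $\zeta=z_{k-1}$, $z=z_k$, $w=w(\zeta)$ and $w'=w(z)$. By (14), (16) and (18),
$$\|w-w'\|\le n^{-1/2},\qquad w'\le2w,\qquad \Psi(\zeta)\le22\sigma w .$$
At temperature $\tau_k$ we have $z=\mathcal L(M,E)=\mathcal L(Q[z],e)$, where
$$e:=E-F(w';z)=\rho+\big[F(w;\zeta)-F(w';\zeta)\big]+\big[F(w';\zeta)-F(w';z)\big].$$
Bounding these three terms by (15), (6) and (8), respectively, gives
$$\|w'e\|\le\frac{(2+22+2)\sigma}{\sqrt n}=\frac{26\sigma}{\sqrt n},\qquad\text{and hence}\qquad\|e\|_\infty\le26\sigma .$$
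Let $\tilde z$ be the Boltzmann equilibrium of $Q[z]$ at temperature $\tau_k$, and put $d:=\|\sqrt{\tilde z}-\sqrt z\|$. Proposition 2 yields
$$400\sigma d^2\le\langle z-\tilde z,e\rangle\le2d\|\sqrt z\,e\|+d^2\|e\|_\infty\le\frac{52\sigma d}{\sqrt n}+26\sigma d^2 .$$
Thus $d\le1/(6\sqrt n)$. Lemma 3 gives $\|\sqrt{z_{k+1}}-\sqrt{\tilde z}\|\le\beta\ln(en)=1/(6\sqrt n)$. The triangle inequality proves (17) at $k+1$.

*Accuracy.* By (18) and Theorem 1, the final unilateral errors are at most $22\sigma\le\tau$. Proposition 1 and $\tau\ln(en)=\varepsilon$ give (4).

*Number of samples.* By the Cauchy–Schwarz inequality, $\|z_k-z_{k-1}\|_1\le2\sqrt2\,d_k\le n^{-1/2}$. Consequently,
$$\sum_{a,b}|N_{ab}(z_k)-N_{ab}(z_{k-1})|\le2T\|z_k-z_{k-1}\|_1\le\frac{2T}{\sqrt n}.$$
The total number of samples is therefore
$$\sum_{a,b}\Big\lceil\max_{k<K}N_{ab}(z_k)\Big\rceil\le AB+3T+\frac{2TK}{\sqrt n}.$$
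Substituting $T$ and $K$ completes the proof. □

## D Proof of Theorem 3

Every value $v$ returned by Algorithm 1 lies in $[-1,1]$. Hence both iterations remain in $[-H,H]$, and every call is a valid stage problem. Each call uses fresh samples, so Theorem 2 applies conditionally on the past. With probability at least $1-\delta$, all $2SJ$ calls succeed. We work on this event.

For a policy $\pi$, let $(\Gamma^\pi V)(s):=\min_b\big(M_s(V)^\top\pi(s)\big)_b$. This is a monotone contraction with fixed point $V^{\pi,\dagger}$. By (4), each call in the lower iteration satisfies
$$(\Gamma V_j^L)(s)-2H\eta\le H(v-\eta)\le\min_b\big(M_s(V_j^L)^\top x\big)_b.\tag{19}$$

Let $\pi_j$ be the user's policy after $j$ sweeps. We claim that $V_j^L\le\Gamma^{\pi_j}V_j^L$. This holds initially because $-H=-1-\gamma H$. If it holds at $j$, then
$$V_{j+1}^L\le\Gamma^{\pi_{j+1}}V_j^L\le\Gamma^{\pi_{j+1}}V_{j+1}^L .$$
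The first inequality uses (19) at updated states and the induction hypothesis elsewhere. The second uses $V_j^L\le V_{j+1}^L$. Iterating $\Gamma^{\pi_J}$ now gives $V_J^L\le V^{\pi_J,\dagger}\le V^*$.

Moreover, (19) implies $V_{j+1}^L\ge\Gamma V_j^L-2H\eta$. Therefore
$$\max_s\big(V^*(s)-V_J^L(s)\big)\le2H\gamma^J+2H^2\eta\le\varepsilon/2 .$$
The upper iteration is symmetric. Finally, multiplying the sample bound of Theorem 2 at accuracy $\eta$ by $2SJ$ gives (5). Running the calls of each sweep in parallel gives $JK$ batches. □

## E Proof of Theorem 4

**Construction.** Here $n=3m+1$. Set
$$N_0:=T/n^2,\qquad\Delta:=N_0^{-1/2},\qquad\iota:=\Delta/n^2 .$$
The rows form $m$ pairs, each with one *safe* and one *risky* row. The columns are $1,\dots,m$ and $*$.

- Against column $j\le m$, the safe row of pair $i$ earns $\frac12(\mathbf 1\{i=j\}-1/m)$ deterministically. The risky row earns $\iota$ more.
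- Against column $*$, a safe row earns $\Delta/n$ deterministically. A risky row has targets in $\{-1,1\}$ with mean $-\Delta$.

The uniform distribution on safe rows guarantees zero, both in $M$ and in every table $Q[\zeta]$.

**Favorable estimates.** Call a pair *lucky* if its risky row $a$ satisfies $Q_{a*}(N)\ge\Delta$ for every $N\in[N_0,100N_0]$. Let $\Sigma_j$ be the sum of the first $j$ targets of that entry. Summation by parts gives
$$Q_{a*}(N)=\sum_{j\ge1}\big(\lambda_{j-1}(N)-\lambda_j(N)\big)\Sigma_j .$$
By Donsker's theorem, as $N_0\to\infty$, the process $\Sigma_{\lfloor sN_0\rfloor}/\sqrt{N_0}$ converges weakly on $[0,101]$ to a Brownian motion $Z$ with drift $-1$. Hence $Q_{a*}(uN_0)/\Delta$ converges weakly, in the uniform norm over $u\in[1,100]$, to
$$6u^{-3}\int_0^u(u-s)Z(s)\,ds .$$
This expression equals $2$ for the path $Z(s)=2s$. Every uniform neighborhood of that path has positive probability. Thus, for $N_0\ge C$, each pair is lucky with probability at least $2c_0$, where $c_0>0$ is universal. The pairs are independent, so at least $c_0m$ of them are lucky with probability at least $1-e^{-2c_0^2m}$. Assume this event.

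**Replay lengths at an equilibrium.** Let $z=(x,y)$ be an exact equilibrium of $Q[\zeta]$, with value $\hat v\ge0$, and suppose that $\chi(z,\zeta)\le n^{-1/2}$. Let $R$ be the mass that $x$ puts on risky rows, and let $X_j$ be its mass on pair $j$. Column $j$ gives
$$\tfrac12(X_j-1/m)+\iota R\ge\hat v .$$
Averaging over $j$ yields $\hat v\le\iota R$. The same inequalities give $X_j\ge1/m-2\iota$ for all $j$, and therefore $X_j\le1/m+2m\iota\le2/m$.

Playing uniformly on safe rows against $y$ earns $y_*\Delta/n\le\hat v\le\iota$, so $y_*\le1/n$. It follows that $w_a(z)\le3/\sqrt n$ for every row and that $w_*(z)\le\sqrt{2/n}$. By (14), $w_a(\zeta)\le4/\sqrt n$ and $w_*(\zeta)\le2.5/\sqrt n$. Every replay length in column $*$ therefore lies in $[N_0,100N_0]$.

**Exploitability.** Give each pair mass $1/m$, using its risky row if it is lucky and its safe row otherwise. In $Q[\zeta]$, this strategy earns at least $c_0\iota$ against columns $1,\dots,m$ and at least $\Delta/n\ge\iota$ against $*$. Hence $\hat v\ge c_0\iota$, and so $R\ge c_0$.

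For $n\ge2/c_0$, the true payoff of $x$ against $*$ is at most
$$\Delta/n-c_0\Delta\le-c_0\Delta/2 .$$
The value of $M$ is nonnegative. Thus $\mathrm{Gap}(z)\ge c_0\Delta/2\ge c\sqrt{AB/T}$. □

## F Proof of Proposition 3

Let $T_0$ be the sample budget. All targets below take values in $\{-1,1\}$. The distributions with means $2\varepsilon$ and $-2\varepsilon$ have Kullback–Leibler divergence at most $C\varepsilon^2$.

(i) Some entry $(a,b)$ is sampled at most $T_0/(AB)$ times in expectation. Set the other entries of row $a$ to $1$, the other entries of column $b$ to $-1$, and all remaining entries to zero. Let $M_{ab}=\pm2\varepsilon$. Then $(a,b)$ is a saddle point and the value is $M_{ab}$. The two observation laws have divergence at most $C\varepsilon^2T_0/(AB)$. Pinsker's inequality gives the claim.

(ii) Under a law $\mathbb P_0$, choose one entry uniformly and independently in each row. Give those entries mean $-2\varepsilon$ and all others mean $2\varepsilon$. The alternating value is $-2\varepsilon$. Some row $a$ receives at most $T_0/A$ samples in expectation. Let $\mathbb P_1$ be the same law, except that row $a$ has no negative entry. Its alternating value is $2\varepsilon$.

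Stop the algorithm if it requests more than $10T_0/A$ samples from row $a$. By Markov's inequality, under $\mathbb P_0$ it finishes without being stopped and returns a negative estimate with probability at least $0.65$.

For the stopped algorithm, the chain rule and convexity of the divergence, averaged over the position of the negative entry in row $a$, give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le C\varepsilon^2\,\frac{10T_0}{AB}.$$
If $T_0\le cAB/\varepsilon^2$ with $c$ small, the total variation distance is at most $0.1$. The algorithm then returns a negative estimate under $\mathbb P_1$ with probability at least $0.55$, which contradicts its guarantee. □
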